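# Attractor sets and the exact risk of estimating the distribution law of a sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution law of a centred sum of $n$ i.i.d. real random variables is estimated, in the uniform metric, from the $n$ summands. The summands are only assumed to be nondegenerate and to have a finite mean, so a limit law need not exist. Its place is taken by an *attractor set* $K$. The main results are Theorems 1 and 3. The minimax asymptotic risk on the domain of attraction of $K$ is a number $R(K)$, which comes from a Poisson process problem if $K$ is tight and equals $1/2$ otherwise. For every $\varepsilon>0$ one estimator, which does not depend on $K$, has asymptotic risk at most $\varepsilon$ whenever $R(K)<\varepsilon$. An estimator that is consistent on a whole domain exists only for the normal attractor. Conditions for $R(K)=0$ are given and applied to almost periodic tails and to a family of chaotic tails, where the exact threshold is found. For a known tight attractor set, the same minimax value holds for schemes of series with non-identically distributed, uniformly negligible summands.

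*Key words:* weakly approaching distribution laws, resampling, partial attraction, infinitely divisible laws, minimax risk, adaptation

*AMS subject classification:* Primary 62G09; secondary 60E07, 60F05, 62C20

## 1 Introduction

Resampling is meant to recover the distribution law (d.l.) of a statistic from a single sample. Most proofs that it does so pass through a limit d.l. Belyaev [3] calls this limit an attractor d.l. and argues that statistical methods should not depend on its existence; see also Belyaev and Sjöstedt-de Luna [4]. He asks when the d.l. of a sum of independent random variables (r.v.'s) can be approximated from one observation of each summand. His Central Limit Resampling Theorem gives a sufficient condition. It is of Lyapunov type, so all partial limits are normal and only their variance can oscillate. Here we answer the question for i.i.d. summands with a finite mean, whatever their partial limits are, and for all methods of estimation at once.

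The known results concern particular methods. The bootstrap of the mean is consistent in the domain of attraction of the normal law and fails in the other stable domains, see Athreya [1], Knight [16], Giné and Zinn [11], and Hall [13]. Subsampling and the $m$ out of $n$ bootstrap apply when there is a limit d.l. and the norming is known, estimable, or removed by studentizing, see Politis and Romano [19], Bickel, Götze and van Zwet [6], Bertail, Politis and Romano [5], and Romano and Wolf [21]. The choice of $m$ is studied by Bickel and Sakov [7]. The closest work without a limit d.l. is del Barrio, Janssen and Pauly [2]. They show that for St. Petersburg type sums different choices of $m$ produce a continuum of bootstrap limits. This leaves open which oscillating d.l.'s can be estimated by some method, how accurately, and whether the pattern of oscillation has to be known.

Several ideas in our proofs are borrowed. Canonical measures are used as in Feller [10]. The Poisson random measure below is the one behind the random bootstrap limits in [1] and [16]. Limit experiments and Hunt–Stein averaging are standard, see Le Cam [17]. Joining measures along a sequence of scales goes back to Doeblin [9] and is familiar from the scenery flow, see Hochman [14]. Putter and van Zwet [20] relate pointwise and locally uniform consistency of resampling by category arguments. Our selection rule is a form of identification by enumeration, due to Gold [12]; Cover [8] has a related statistical procedure.

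We identify a d.l. with its distribution function (d.f.) and put $\|H\|=\sup_x|H(x)|$. The d.l. of $X$ is $\mathcal L(X)$, the unit mass at $x$ is $\delta_x$, ch.f. stands for characteristic function, and $C$ denotes constants. We often use Pólya's theorem: weak convergence to a continuous d.f. is uniform.

We now state the problem. Let $\mathcal F$ be the set of nondegenerate d.l.'s on $\mathbf R$ with a finite mean. For i.i.d. r.v.'s $X_1,X_2,\dots$ with d.l. $F\in\mathcal F$ and unknown mean $\mu$, let
$$H_n(F):=\mathcal L(X_1+\dots+X_n-n\mu).$$
An estimator $\hat H$ is a sequence of d.f.'s $\hat H_n$ depending measurably on $X_1,\dots,X_n$. Its risk and asymptotic risk are
$$r_n(\hat H,F):=E_F\|\hat H_n-H_n(F)\|,\qquad r(\hat H,F):=\limsup_n r_n(\hat H,F).$$
No norming constants enter these definitions. In Section 2 we attach to each $F$ an attractor set $K=K(F)$, its domain of attraction $\mathcal A(K)$, and a number $R(K)$. Theorem 1 states that
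$$\inf_{\hat H}\ \sup_{G\in\mathcal A(K)}r(\hat H,G)=R(K). \tag{1}$$
Theorem 3 shows that any prescribed accuracy $\varepsilon>R(K)$ is reached without knowledge of $K$. It rests on Theorem 2, which applies to arbitrary statistics of i.i.d. data. Theorem 4 shows that accuracy zero is reached only for the normal attractor. Theorem 5 gives conditions for $R(K)=0$. The asymptotics are pointwise in $F$, and no computational efficiency is claimed.

## 2 Attractor sets and estimation of distribution laws

A *canonical measure* is a measure $M\ne0$ on $\mathbf R$ for which $M(dx)/(1+|x|)$ is finite. Convergence of canonical measures means weak convergence of these finite measures. Let $Q_M$ be the infinitely divisible d.l. with ch.f.
$$\exp\int(e^{itx}-1-itx)x^{-2}M(dx).$$
It has mean zero, Gaussian variance $M\{0\}$, and Lévy measure $\nu_M=x^{-2}M$ on $\mathbf R\setminus\{0\}$. It determines $M$ and is weakly continuous in $M$.

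Let $\Pi$ be a Poisson process with intensity $\nu_M$, and define the finite random measure
$$\Xi_M:=M\{0\}\delta_0+\sum_{x\in\Pi}x^2\delta_x .$$
Its mean is $M$, and for bounded continuous $g\ge0$
$$E\exp\Big(-\int g\,d\Xi_M\Big)=\exp\Big(-\int\big(1-e^{-x^2g(x)}\big)x^{-2}M(dx)\Big). \tag{2}$$
Finite random measures converge in distribution, for the weak topology, iff all their integrals of such $g$ do (Kallenberg [15], Chapter 4). So the d.l. of $\Xi_M$ is continuous in $M$. Put $D_bM(A):=b^2M(A/b)$. Then $Q_{D_bM}(bx)=Q_M(x)$, and $\Xi_{D_bM}$ is distributed as $D_b\Xi_M$.

Let $\mathcal P$ be the compact space of probability measures on $[-\infty,\infty]$. Put $u(y)=y/(1+|y|)$, and let $\mathcal B$ be the set of functions $f$ with $|f|\le1$ and $|f(y)-f(z)|\le|u(y)-u(z)|$. We metrize $\mathcal P$ by $\beta(p,p'):=\sup_{f\in\mathcal B}|\int f\,d(p-p')|$. For $s>0$ put
$$\langle M,f\rangle_s:=\int\frac{f(x/s)}{1+|x|/s}\,M(dx),\qquad V_M(s):=\langle M,1\rangle_s .$$
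The *profile* $M^{[s]}\in\mathcal P$ is defined by $\int f\,dM^{[s]}=\langle M,f\rangle_s/V_M(s)$.

The function $V_M(s)$ is nondecreasing, $V_M(s)/s$ decreases to $0$, and $s^2/V_M(s)$ increases continuously from $0$ to $\infty$. Further, $\langle D_bM,f\rangle_{bs}=b^2\langle M,f\rangle_s$, and
$$\langle M,f\rangle_{as}=\langle M,w_af(\cdot/a)\rangle_s,\qquad w_a(y):=\frac{a(1+|y|)}{a+|y|}. \tag{3}$$
Hence $M^{[as]}=\Phi_a(M^{[s]})$, where the continuous map $\Phi_a$ of $\mathcal P$ reweights by $w_a$, renormalizes, and divides the argument by $a$. We also note that
$$\sup_{f\in\mathcal B}|\langle M'-M,f\rangle_s|\le\eta V_M(s)\quad\text{implies}\quad\beta(M'^{[s]},M^{[s]})\le2\eta. \tag{4}$$
If $M$ and $M'$ agree outside a bounded set, then their profiles approach each other as $s\to\infty$. For infinite measures this follows from (4), and the profiles of a finite measure tend to $\delta_0$.

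**Definition 1** *For $F\in\mathcal F$ let $M_F(dx):=x^2P(X_1-\mu\in dx)$. The attractor set $K=K(F)$ is the set of limit points in $\mathcal P$ of $M_F^{[s]}$ as $s\to\infty$. Its domain of attraction is $\mathcal A(K):=\{G\in\mathcal F:K(G)\subset K\}$. We call $K$ tight if none of its members has mass at $\pm\infty$.*

Every attractor set is nonempty, compact, and invariant under all $\Phi_a$. A tight attractor set is uniformly tight on $\mathbf R$.

**Lemma 1** *For each $n$ let $U_{1n},\dots,U_{nn}$ be independent centred r.v.'s, and put $M_n(dx)=\sum_ix^2P(U_{in}\in dx)$. Assume that*
$$\max_iE\frac{U_{in}^2}{1+|U_{in}|}\to0, \tag{5}$$
*that $V_{M_n}(1)\to v\in(0,\infty)$, and that $M_n^{[1]}\to p$ in $\mathcal P$.*

*(i) If $p(\mathbf R)=1$ and $M=v(1+|x|)p$, then $\mathcal L(\sum_iU_{in})\to Q_M$ weakly. Moreover $\sum_i(U_{in}-\bar U_n)^2\delta_{U_{in}-\bar U_n}\to\Xi_M$ in distribution, where $\bar U_n$ is the sample mean.*

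*(ii) If $p(\mathbf R)=0$, then $\sum_iU_{in}\to v\,(p\{-\infty\}-p\{+\infty\})$ in probability.*

*Proof.* The function $k_t(y)=(e^{ity}-1-ity)(1+|y|)/y^2$ is continuous on $[-\infty,\infty]$, with $k_t(\pm\infty)=\mp it$. By (5), the ch.f. of the sum is $\exp(\langle M_n,k_t\rangle_1+o(1))$. This proves both statements about sums.

In case (i), the same calculation with $1-e^{-y^2g(y)}$, together with (2), gives $\sum_iU_{in}^2\delta_{U_{in}}\to\Xi_M$. In particular $\sum_iU_{in}^2=O_P(1)$, while $\bar U_n=O_P(1/n)$. If $|g|\le1$ and $g$ is 1-Lipschitz, the derivative of $y^2g(y)$ is bounded by $2|y|+y^2$. By the Cauchy–Schwarz inequality, centring at $\bar U_n$ changes the integral of $g$ by $O_P(n^{-1/2})$, uniformly in such $g$. $\square$

For i.i.d. data define $b_n$ by $nV_{M_F}(b_n)=b_n^2$, and take $U_{in}=(X_i-\mu)/b_n$. Then $M_n=nD_{1/b_n}M_F$, condition (5) holds, $V_{M_n}(1)=1$, and $M_n^{[1]}=M_F^{[b_n]}$. Also $b_{n+1}/b_n\to1$. So, if $K(F)$ is tight, the partial limits of the normed sums are exactly the d.l.'s $Q_{(1+|x|)p}$, $p\in K(F)$. The case $K(F)=\{\delta_0\}$ is the domain of attraction of the normal law. It includes all d.l.'s with finite variance.

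**Definition 2** *A scheme of series of independent r.v.'s $X_{1n},\dots,X_{nn}$ with a common unknown mean $\mu_n$ is attracted to $K$ if, for some $b_n>0$, the r.v.'s $U_{in}=(X_{in}-\mu_n)/b_n$ satisfy (5), $V_{M_n}(1)=1$, and $\beta(M_n^{[1]},K)\to0$. Its risk refers to the estimation of $\mathcal L(\sum_i(X_{in}-\mu_n))$.*

In constructions it is easier to use the uncentred measure $N_G(dx):=x^2G(dx)$.

**Lemma 2** *The set of limit points of $N_G^{[s]}$ as $s\to\infty$ is $K(G)$. Suppose that the d.l.'s $G_j$ have bounded first absolute moments and $n_j/b_j^2\to0$. Then, when Lemma 1 is applied to $n_j$ observations from $G_j$, centred and divided by $b_j$, the limits $v$ and $p$ may be computed from $n_jD_{1/b_j}N_{G_j}$.*

*Proof.* For $f\in\mathcal B$, the derivative of $x^2f(x/s)/(1+|x|/s)$ is bounded by $3|x|$. Hence $|\langle M_G-N_G,f\rangle_s|\le6(\int|x|\,dG)^2$. This gives the second statement, and also the first when the variance is infinite. When it is finite, both profiles tend to $\delta_0$. $\square$

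We next define the limit problem. For a tight attractor set $K$ let
$$\mathcal M(K):=\{M:M^{[1]}\in K\}.$$
This set is invariant under $D_b$ and under multiplication by positive constants. All profiles of its members lie in $K$. Each member can be written as $D_bM_p$ with $M_p:=(1+|x|)p$ and $p\in K$: solve $V_M(b)=b^2$ and take $p=M^{[b]}$.

Every $M\in\mathcal M(K)$ has $M\{0\}>0$ or $\nu_M(\mathbf R)=\infty$. Otherwise $M^{[s]}[-A,A]\le A^2s^2\nu_M(\mathbf R)/V_M(s)\to0$ as $s\to0$, contrary to tightness. Therefore $\Xi_M\neq0$ a.s., and $Q_M$ is a continuous d.f. (Sato [22], Theorem 27.4).

**Definition 3** *A rule $\varphi$ is a measurable map from finite measures to d.f.'s. Put $L(\varphi,M):=E\|\varphi(\Xi_M)-Q_M\|$. For a tight attractor set let*
$$R(K):=\inf_\varphi\sup_{M\in\mathcal M(K)}L(\varphi,M).$$
*If $K$ is not tight, let $R(K):=1/2$.*

The Bayes risk of a prior $\pi$ on $\mathcal M(K)$ is $B(\pi):=\inf_\varphi\int L(\varphi,M)\pi(dM)$. Randomization does not reduce it, because the loss is convex. A rule is *equivariant* if $\varphi(D_b\xi)(bx)=\varphi(\xi)(x)$. On nonzero measures such a rule is determined by its restriction to probability measures.

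**Lemma 3** *There is a countable set $\mathbb S$ of equivariant rules, continuous for $\|\cdot\|$ on nonzero measures, such that for every tight attractor set*
$$R(K)=\inf_{\varphi\in\mathbb S}\max_{p\in K}L(\varphi,M_p)=\sup_\pi B(\pi),$$
*where $\pi$ runs over priors with compact support in $\mathcal M(K)$.*

*Proof.* Fix countable dense sets of probability measures on $\mathbf R$ and of continuous d.f.'s. On probability measures $\xi$ consider the maps
$$\xi\mapsto\frac{\sum_lh_l(\xi)H_l}{\sum_lh_l(\xi)},\qquad h_l(\xi)=\eta+(\eta'-\beta(\xi,\xi_l))_+ .$$
Here the sums are finite, $\xi_l$ and $H_l$ come from the dense sets, and $\eta,\eta'>0$ are rational. Let $\mathbb S$ consist of the equivariant extensions of rational convex combinations of these maps. Any continuous map from a compact set of probability measures to continuous d.f.'s is a uniform limit of such maps.

Denote the middle expression in the lemma by $R'$. Clearly $\sup B(\pi)\le R(K)\le R'$. For $\varphi\in\mathbb S$ the function $p\mapsto L(\varphi,M_p)$ is continuous on $K$, and $L$ is convex in $\varphi$. The continuous functions on $K$ that dominate the risk function of some convex combination of members of $\mathbb S$ thus form a convex set. It is disjoint from the open convex set $\{g:\max g<R'\}$. Separation gives a probability measure $\pi_0$ on $K$ with
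$$\int L(\varphi,M_p)\,\pi_0(dp)\ge R',\qquad\varphi\in\mathbb S. \tag{6}$$

Inequality (6) extends to all equivariant rules. Indeed, convolve the values of such a rule, on probability measures, with $N(0,\sigma^2)$. As every $Q_M$ is continuous, the integrated risk increases by at most $o(1)$ as $\sigma\to0$. The new rule takes values in the separable space of continuous d.f.'s. By Lusin's theorem it is continuous on a compact set of probability close to one, and on that set it can be approximated from $\mathbb S$.

Now let $\varphi$ be any rule, and put $a(\xi)=\xi(\mathbf R)^{1/2}$. Let $\varphi_z$ be the equivariant rule that agrees with $\varphi$ on $\{a=e^z\}$. Then
$$\|\varphi(D_{e^z}\xi)-Q_{D_{e^z}M}\|=\|\varphi_{z+\log a(\xi)}(\xi)-Q_M\| .$$
Let $\pi_T$ be the d.l. of $D_{e^z}M_p$, where $p$ has d.l. $\pi_0$ and $z$ is independent and uniform on $[0,T]$. Shifting the integral in $z$ and applying (6) to each $\varphi_z$, we get
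$$B(\pi_T)\ge R'-\int E\min\big(1,|\log a(\Xi_{M_p})|/T\big)\,\pi_0(dp).$$
The right-hand side tends to $R'$ as $T\to\infty$. $\square$

For the lower bounds we must turn a difficulty in the limit problem into one d.l. that is difficult at infinitely many sample sizes. Fix an attractor set $K$ and put
$$\Delta_G(s):=\beta(N_G^{[s]},K),\qquad \|G'-G\|_*:=\int(1+|x|)\,d|G'-G| .$$
Thus $G\in\mathcal A(K)$ iff $\Delta_G(s)\to0$ as $s\to\infty$.

**Definition 4** *A d.l. $G'\in\mathcal F$ is a $\delta$-perturbation of $G$ if $\|G'-G\|_*\le\delta$ and $\Delta_{G'}(s)\le\Delta_G(s)+\delta$ for all $s>0$. A d.l. $G\in\mathcal F$ is full if it has infinite variance and $K(G)=K$.*

Let $\chi_s(x):=\min(1,(|x|/s-1)_+)$. For canonical measures $M,M'$ define
$$M\oplus_sM':=(1-\chi_s)M+\chi_sM',\qquad d_s(M,M'):=\beta(M^{[s]},M'^{[s]})+\Big|\log\frac{V_M(s)}{V_{M'}(s)}\Big| .$$
Let $G*_sM'$ be the d.l. proportional to $(1-\chi_s)G+\chi_s\nu_{M'}$. Its uncentred measure is a multiple of $N_G\oplus_sM'$. In particular, $G*_sM'\in\mathcal A(K)$ if $K$ is tight and $M'\in\mathcal M(K)$.

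**Lemma 4** *The following holds with an absolute constant $C$ for all sufficiently small $\delta>0$.*

*(i) If $d_s(M,M')\le\delta$ and $f\in\mathcal B$, then*
$$|\langle M\oplus_sM'-M,f\rangle_t|\le C\delta V_M(t)\quad(t\le s),$$
$$|\langle M\oplus_sM'-M',f\rangle_t|\le C\delta V_{M'}(t)\quad(t\ge s).$$

*(ii) Let $G\in\mathcal F$ and $s\ge s_0(G,\delta)$. If $d_s(N_G,M')\le\delta$, and $\beta(M'^{[t]},K)\le\delta$ for all $t\ge s$, then $G*_sM'$ is a $C\delta$-perturbation of $G$.*

*Proof.* For $g\in\mathcal B$ we have $|\langle M-M',g\rangle_s|\le C\delta\min(V_M(s),V_{M'}(s))$. Put $a=t/s$ and use (3).

If $a\ge1$, the quantity to be bounded is $\langle M-M',g\rangle_s$ with $g=(1-\chi_1)w_af(\cdot/a)$. This function vanishes outside $[-2,2]$ and lies in $C\mathcal B$. It remains to use $V_{M'}(s)\le V_{M'}(t)$.

If $a\le1$, the quantity is $a\langle M'-M,g\rangle_s$ with $g=\chi_1a^{-1}w_af(\cdot/a)$. For $|y|\ge1$ and $z=|u(y)|\in[1/2,1]$,
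$$\frac{w_a(y)}a=\frac1{z+a(1-z)},\qquad |u(y/a)|=\frac z{z+a(1-z)} .$$
Both functions are bounded by $2$ and are 4-Lipschitz in $z$. So again $g\in C\mathcal B$, and now we use $aV_M(s)\le V_M(t)$.

In (ii), the inequality for $\Delta$ follows from (i) and (4). For $s\ge1$ and any $M$ we have $\int(1+|x|)\chi_s\,d\nu_M\le4V_M(s)/s$. Apply this to $N_G$ and $M'$. Since $V_{N_G}(s)/s\to0$, we obtain $\|G*_sM'-G\|_*\to0$, uniformly in $M'$. $\square$

**Lemma 5** *Let $F\in\mathcal F$ have infinite variance, and let $K=K(F)$. Fix an estimator $\hat H$ and $\varrho>0$. Suppose that for every full $G$ and every $\delta>0$ there are arbitrarily large $n$ for which some $\delta$-perturbation $G'\in\mathcal A(K)$ of $G$ has $r_n(\hat H,G')>\varrho$. Then $r(\hat H,G)\ge\varrho$ for some $G\in\mathcal A(K)$.*

*Proof.* First, $r_n(\hat H,\cdot)$ is lower semicontinuous for $\|\cdot\|_*$. Convergence in this norm gives convergence in total variation of the d.l. of the sample, and weak convergence of $H_n$. The uniform distance is lower semicontinuous under weak convergence, so Fatou's lemma applies.

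Second, every $G'\in\mathcal A(K)$ has full $\delta$-perturbations for all $\delta>0$. Given $\eta>0$, take $s$ so large that $\Delta_{G'}(s)<\eta$. Choose $s'$ with $\beta(N_{G'}^{[s]},N_F^{[s']})<\eta$ and with $\Delta_F<\eta$ on $[s',\infty)$. Let $M'$ be the multiple of $D_{s/s'}N_F$ for which $V_{M'}(s)=V_{N_{G'}}(s)$. For large $s$, Lemma 4 shows that $G'*_sM'$ is a $C\eta$-perturbation. It is full, because its uncentred measure is a multiple of $M'$ outside a bounded set.

Starting with $G_0=F$, we can therefore choose $n_k\to\infty$ and full d.l.'s $G_k$ such that $r_{n_k}(\hat H,G_k)>\varrho$ and $G_k$ is a $\delta_k$-perturbation of $G_{k-1}$. We take $\delta_k\le2^{-k}$ so small that the $\|\cdot\|_*$-limit $G$ is nondegenerate and satisfies all these strict inequalities. For each fixed $s$ we have $N_{G_k}^{[s]}\to N_G^{[s]}$. Hence
$$\Delta_G(s)\le\Delta_{G_k}(s)+\sum_{j>k}\delta_j .$$
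Letting $s\to\infty$ and then $k\to\infty$ gives $G\in\mathcal A(K)$. $\square$

If $K$ is tight and $G$ is full, then for every $M\in\mathcal M(K)$ there are $b_j,n_j\to\infty$ with
$$n_jD_{1/b_j}N_G\to M,\qquad n_j/b_j^2\to0. \tag{7}$$
Indeed, take $b_j$ with $N_G^{[b_j]}\to M^{[1]}$, and $n_j=\lfloor V_M(1)b_j^2/V_{N_G}(b_j)\rfloor$.

**Theorem 1 (Exact risk on a domain of attraction)** *For every $F\in\mathcal F$, equality (1) holds with $K=K(F)$. If $K$ is tight, it remains true when the supremum is taken over all schemes of series attracted to $K$.*

*Proof.* (Upper bound). Let $K$ be tight. For $\varphi\in\mathbb S$ define
$$\hat H^\varphi_n:=\varphi\Big(\sum_i(X_i-\bar X_n)^2\delta_{X_i-\bar X_n}\Big), \tag{8}$$
with an arbitrary value when the measure is zero. For a scheme attracted to $K$, every subsequence has a further subsequence with $M_n^{[1]}\to p\in K$. Along it the risk tends to $L(\varphi,M_p)$, by Lemma 1, equivariance and continuity. So the asymptotic risk is at most $\max_{p\in K}L(\varphi,M_p)$, and Lemma 3 gives the bound.

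For any $K$, the estimator $(\delta_{-n}+\delta_n)/2$ has asymptotic risk at most $1/2$, by the law of large numbers.

(Lower bound, $K$ tight). It suffices to treat i.i.d. data. If $F$ has finite variance, then $\Xi_M=M$ on $\mathcal M(K)$ and $R(K)=0$. Otherwise fix an estimator $\hat H$, a number $0<\varrho<R(K)$, and a full $G$. We verify the assumption of Lemma 5. By Lemma 3, there are $\eta>0$ and a compactly supported prior $\pi$ with $B(\pi)>\varrho+3\eta$. Let $\delta>0$ be small.

*Step 1: the prior can be restricted to measures that nearly agree at one small scale.* For $M\in\mathcal M(K)$ and $|f|\le1$, use a variance bound on $|x|\le As$ and a first moment bound elsewhere. This gives
$$\frac{E|\langle\Xi_M-M,f\rangle_s|}{V_M(s)}\le\frac{As}{\sqrt{V_M(s)}}+2\sup_{p\in K}p(|y|>A).$$
The left-hand side thus tends to zero as $s\to0$. Let $f_1,\dots,f_J$ be a $\delta$-net of $\mathcal B$ in the uniform norm, and put
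$$\mathbf v_s(M):=\Big(\log V_M(s),\int f_1\,dM^{[s]},\dots,\int f_J\,dM^{[s]}\Big).$$
When $M$ has d.l. $\pi$, we have $\mathbf v_s(\Xi_M)-\mathbf v_s(M)\to0$ in probability.

Partition $\mathbf R^{J+1}$ by a uniformly shifted grid of cubes of side $\delta$. The probability that the two vectors lie in different cubes tends to zero. Fix $s\le1$ and a shift for which it is less than $\eta$. Let $\pi_{\mathcal C}$ be $\pi$ conditioned on the set $\mathcal C$ of those $M\in\operatorname{supp}\pi$ for which $\mathbf v_s(M)$ lies in a given cube. A rule may read off the cube of $\mathbf v_s(\Xi_M)$ and then act nearly optimally for that cube. Hence
$$B(\pi)\le\sum_{\mathcal C}\pi(\mathcal C)B(\pi_{\mathcal C})+\eta .$$
We fix $\mathcal C$ with $B(\pi_{\mathcal C})>\varrho+2\eta$, and a point $M_0\in\mathcal C$.

Every $M\in\mathcal C$ has $d_s(M_0,M)\le4\delta$. Put $M^*:=M_0\oplus_sM$. By Lemma 4(i) with $t=1$, compactness of $\operatorname{supp}\pi$, and Pólya's theorem,
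$$\|Q_{M^*}-Q_M\|<\eta,\qquad M\in\mathcal C, \tag{9}$$
provided that $\delta$ was chosen small enough in terms of $\pi$ and $\eta$.

*Step 2: a sample can be simulated from $\Xi_M$.* Choose $b_j,n_j$ as in (7) for $M_0$, and put $s_j=sb_j$. Let $G_j^0$ be the d.l. proportional to $(1-\chi_{s_j})G$.

Keep each Poisson point $x$ of $\Xi_M$ with probability $\chi_s(x)$. Multiply the kept points by $b_j$ and assign them independently and uniformly to the indices $1,\dots,n_j$. If index $i$ receives any points, let $X_i$ be one of them, chosen at random. Otherwise draw $X_i$ from $G_j^0$. This construction does not use $M$.

The $X_i$ are i.i.d. With $\kappa=\int\chi_s\,d\nu_M$, the weight of $G_j^0$ in their d.l. is $e^{-\kappa/n_j}$. Comparing weights, this d.l. is
$$G_j^M=G*_{s_j}\big(\theta_jn_j^{-1}D_{b_j}M\big),\qquad\theta_j=\Big(1-\int\chi_{s_j}dG\Big)\frac{e^{\kappa/n_j}-1}{\kappa/n_j},$$
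where the quotient is $1$ if $\kappa=0$. Since $\kappa$ is bounded on $\mathcal C$, we have $\theta_j\to1$ uniformly. For large $j$ and all $M\in\mathcal C$,
$$d_{s_j}\big(N_G,\theta_jn_j^{-1}D_{b_j}M\big)=d_s\big(n_jD_{1/b_j}N_G,\theta_jM\big)\le5\delta .$$
By Lemma 4(ii), $G_j^M$ is a $5C\delta$-perturbation of $G$. It belongs to $\mathcal A(K)$.

*Step 3: comparison of risks.* For each $M\in\mathcal C$ we have $n_jD_{1/b_j}N_{G_j^M}\to M^*$. The d.f. $Q_{M^*}$ is continuous, because $M^*=M_0$ near zero. By Lemmas 1 and 2,
$$\|H_{n_j}(G_j^M)(b_j\,\cdot)-Q_{M^*}\|\to0 .$$
Applied to the simulated sample, $\hat H_{n_j}(b_j\,\cdot)$ is a randomized rule. So (9) and dominated convergence give
$$\liminf_j\int r_{n_j}(\hat H,G_j^M)\,\pi_{\mathcal C}(dM)\ge B(\pi_{\mathcal C})-\eta>\varrho .$$
For every large $j$, some $G_j^M$ therefore has risk above $\varrho$. Lemma 5 applies.

(Lower bound, $K$ not tight). Now $F$ has infinite variance. If $p\in K$ has mass at $\pm\infty$, then $\Phi_ap$ tends, as $a\to\infty$, to some $p^*\in K$ with $p^*(\mathbf R)=0$. By symmetry we may assume that $\gamma:=p^*\{+\infty\}>0$.

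Let $G$ be full and $0<\delta<1$. Choose $b_j\to\infty$ with $N_G^{[b_j]}\to p^*$, and put $n_j=\lfloor b_j^2/V_{N_G}(b_j)\rfloor$. Choose $c_j>b_j$ with $N_G^{[b_j]}(c_j/b_j,\infty)<1/j$. Let $G_j$ be proportional to $(1-\delta I_{[b_j,c_j]})G$. Then $G_j\in\mathcal A(K)$, and by (4) it is a $2\delta$-perturbation of $G$ for large $j$. Moreover
$$n_jG(|x|\ge b_j)\le\int_{|y|\ge1}\frac{1+|y|}{y^2}\,N_G^{[b_j]}(dy)\to0 .$$
So the total variation distance between samples of size $n_j$ from $G$ and from $G_j$ tends to zero.

By Lemmas 1(ii) and 2, the centred sums divided by $b_j$ tend to a constant $x_0$ under $G$, and to $x_0+\delta\gamma$ under $G_j$. At the point $b_j(x_0+\delta\gamma/2)$, the two d.f.'s to be estimated tend to $1$ and to $0$. Hence
$$r_{n_j}(\hat H,G)+r_{n_j}(\hat H,G_j)\ge1-o(1).$$
Lemma 5 applies with every $\varrho<1/2$. $\square$

The estimator in Theorem 1 depends on $K$. We can remove this dependence because a large sample allows one to check any resampling method at all much smaller sample sizes. The next theorem makes no assumption on the statistic or on the existence of limits.

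**Theorem 2 (Selection among resampling methods)** *Let $X_1,X_2,\dots$ be i.i.d. with d.l. $P$ on any measurable space. Let $J_m(P)$ be the d.f. of a given real statistic $T_m(X_1,\dots,X_{l_m})$, where $l_m\ge m$. Let $\hat H^1,\hat H^2,\dots$ be estimators, and let $\varepsilon_m\ge0$ be given. There are statistics $\hat k_n(X_1,\dots,X_n)$ with the following property for every $P$. If some $k$ satisfies $E_P\|\hat H^k_m-J_m(P)\|\le\varepsilon_m$ for all large $m$, then*
$$E_P\|\hat H_n^{\hat k_n}-J_n(P)\|\le\varepsilon_n+O\big(\exp(-n^{1/4})\big).$$

*Proof.* Form $\ell=\lfloor\sqrt n\rfloor$ disjoint blocks of $\ell$ observations. For each $m$ with $l_m\le\ell$, let $\hat J_m$ be the empirical d.f. of the $\ell$ block values of $T_m$. Let $\hat r^k_m$ be the average over the blocks of $\|\hat H^k_m-\hat J_m\|$, and put $r^k_m=E_P\|\hat H^k_m-J_m(P)\|$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart [18]) gives $P(\|\hat J_m-J_m\|>t)\le2e^{-2\ell t^2}$. Hoeffding's inequality gives the same bound for the deviation from $r^k_m$ of the block average of $\|\hat H^k_m-J_m\|$. Thus, for each fixed $k$,
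$$\max_{m:\,l_m\le\ell}|\hat r^k_m-r^k_m|\le2n^{-1/8}$$
outside an event of probability $O(\exp(-n^{1/4}))$.

Enumerate all pairs $(k,m_0)$. Say that a pair *passes* if $\hat r^k_m\le\varepsilon_m+2n^{-1/8}$ for all $m\ge m_0$ with $l_m\le\ell$. Let $\hat k_n$ come from the first passing pair among the first $n$ pairs, and put $\hat k_n=1$ if there is none.

Let $(k^*,m^*)$ be the first pair with $r^{k^*}_m\le\varepsilon_m$ for all $m\ge m^*$. Each of the finitely many earlier pairs violates its inequality at some fixed $m$. For large $n$, outside finitely many of the exceptional events, all earlier pairs fail and $(k^*,m^*)$ passes. Then $\hat k_n=k^*$. The loss is at most one, so the bound follows. $\square$

*Remark.* Take $l_m=m$, and let $\hat H^k_n$ be the empirical d.f. of $T_{\lfloor n/k\rfloor}$ over $k$ disjoint blocks. Its risk is at most $\|J_{\lfloor n/k\rfloor}-J_n\|+Ck^{-1/2}$. Suppose that $\|J_n(P)-J(\log n)\|\to0$, where $J$ is Bohr almost periodic for $\|\cdot\|$. For every $\eta>0$, there are arbitrarily large integers $k$ for which $\log k$ is an $\eta$-almost period. So, for any statistic and any $\varepsilon>0$, one estimator has asymptotic risk at most $\varepsilon$ at all such $P$. The frequencies need not be known. $\square$

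**Theorem 3 (Universal resampling theorem for sums)** *For every $\varepsilon>0$ there is one estimator $\hat H$ such that*
$$r(\hat H,F)\le\varepsilon\qquad\text{for every }F\in\mathcal F\text{ with }R(K(F))<\varepsilon .$$
*If $R(K)>\varepsilon$, then no estimator, even one that uses $K$, has asymptotic risk at most $\varepsilon$ throughout $\mathcal A(K)$.*

*Proof.* The second statement follows from Theorem 1. For $\varepsilon>1/2$ use $(\delta_{-n}+\delta_n)/2$. Let $\varepsilon\le1/2$, so that $R(K(F))<\varepsilon$ forces $K(F)$ to be tight. Apply Theorem 2 to the estimators (8), $\varphi\in\mathbb S$, with $\varepsilon_m=\varepsilon$ and
$$T_m:=\sum_{i=1}^mX_i-\frac1m\sum_{i=m+1}^{m+m^2}X_i .$$

We claim that $\|J_m(F)-H_m(F)\|\to0$. By Lemma 1, $T_m$ differs from the centred sum by $O_P(b_{m^2}/m)$. Put $a=b_{m^2}/b_m$. Then $a\ge\sqrt m$, because $V_{M_F}$ is nondecreasing. By (3) and tightness,
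$$\frac{b_{m^2}}{m\,b_m}=\frac{V_{M_F}(ab_m)}{aV_{M_F}(b_m)}=\int\frac{1+|y|}{a+|y|}\,M_F^{[b_m]}(dy)\to0 .$$
All partial limits of the normed sums are continuous, and the claim follows.

By the proof of Theorem 1, some $\varphi\in\mathbb S$ has $r(\hat H^\varphi,F)<\varepsilon$. By the claim, this estimator satisfies the assumption of Theorem 2. That theorem and the claim give $r(\hat H,F)\le\varepsilon$. $\square$

The tolerance $\varepsilon$ cannot be removed, even when $R(K)=0$.

**Theorem 4 (Consistency requires the normal attractor)** *Let $F\in\mathcal F$ and $K=K(F)$. An estimator with $r(\hat H,G)=0$ for all $G\in\mathcal A(K)$ exists iff $K=\{\delta_0\}$.*

*Proof.* If $K=\{\delta_0\}$, then $N(0,\sum_i(X_i-\bar X_n)^2)$ is such an estimator, by Lemma 1.

Suppose that $K\ne\{\delta_0\}$ and that $\hat H$ is consistent on $\mathcal A(K)$. Then $F$ has infinite variance, and $K$ is tight by Theorem 1. Fix $M\in\mathcal M(K)$ with $\nu_M\ne0$. Let $\tilde M=M\{0\}\delta_0$ if $M\{0\}>0$, and $\tilde M=M/2$ otherwise. Put $\varrho=\|Q_M-Q_{\tilde M}\|/2>0$.

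Let $G$ be full, let $\delta>0$, and choose $b_j,n_j$ as in (7). We shall find a continuous function $0\le\tau\le1$, equal to $1$ near zero, with two properties:

(a) $\|Q_{\tau M}-Q_{\tilde M}\|<\varrho$;

(b) for large $j$, the d.l. $G_j$ proportional to $\tau(x/b_j)G(dx)$ is a $\delta$-perturbation of $G$ and lies in $\mathcal A(K)$.

This is enough. The density of a sample of size $n_j$ from $G_j$, relative to one from $G$, is at most
$$\Big(1-\int(1-\tau(x/b_j))\,G(dx)\Big)^{-n_j}\to\exp\int(1-\tau)\,d\nu_M<\infty .$$
By consistency, $\|\hat H_{n_j}(b_j\,\cdot)-Q_M\|\to0$ in probability under $G$, and hence also under $G_j$. But $H_{n_j}(G_j)(b_j\,\cdot)\to Q_{\tau M}$ uniformly, by Lemmas 1 and 2. Thus $r_{n_j}(\hat H,G_j)\to\|Q_M-Q_{\tau M}\|>\varrho$, and Lemma 5 gives a contradiction.

*The case $M\{0\}>0$.* As $s\to0$ we have $M^{[s]}\to\delta_0$, so $\delta_0\in K$. Take $\tau=1-\chi_s$ with $s$ small. Then (a) holds. Also $G_j=G*_{sb_j}M'$ with $M'=V_{N_G}(sb_j)\delta_0$, and $d_{sb_j}(N_G,M')\to\beta(M^{[s]},\delta_0)$. So (b) follows from Lemma 4.

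*The case $M\{0\}=0$.* As $s\to0$ we have $V_M(s)\to0$. Also $V_M(s)/s\to\infty$, since (3) and tightness give an $a>1$ with $V_M(as)/(as)\le V_M(s)/(2s)$ for all $s$. Given $k$, we can therefore choose arbitrarily small $s_1<\dots<s_k$ with
$$V_M(s_{l+1})>2V_M(s_l),\qquad\frac{V_M(s_{l+1})}{s_{l+1}}<\frac{V_M(s_l)}{2s_l}.$$
Put $\tau=1-(2k)^{-1}\sum_l\chi_{s_l}$. Then (a) holds when $s_k$ is small.

For large $j$, the measure $N=n_jD_{1/b_j}N_G$ satisfies the same strict inequalities. For $t>0$ let $\tau_t=1-(2k)^{-1}\#\{l:s_l<t\}\ge1/2$. Summing two geometric series,
$$\int\frac{|\tau(x)-\tau_t|}{1+|x|/t}\,N(dx)\le\frac1{2k}\Big(\sum_{s_l<t}3V_N(s_l)+\sum_{s_l\ge t}\frac{2tV_N(s_l)}{s_l}\Big)\le\frac{5V_N(t)}k .$$
By (4), the profiles of $\tau N$ and $N$ differ by at most $20/k$ at every scale. Further, $\|G_j-G\|_*\to0$, and $G_j$ is a multiple of $G$ outside a bounded set. So (b) holds if $k\ge20/\delta$. $\square$

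It remains to see when every positive accuracy can be reached.

**Theorem 5** *Let $K$ be a tight attractor set.*

*(i) $R(K)=0$ iff, under every prior on $\mathcal M(K)$, the measure $M$ is a.s. a function of $\Xi_M$.*

*(ii) $R(K)>0$ if there are distinct $M,M'\in\mathcal M(K)$ with $M\{0\}=M'\{0\}$ and $\int(\sqrt{d\nu_M}-\sqrt{d\nu_{M'}})^2<\infty$.*

*(iii) $R(K)=0$ if, for all distinct $M,M'\in\mathcal M(K)$ with $M\{0\}=M'\{0\}$, there is $\gamma>1/2$ such that*
$$\sup_I\frac{|\nu_M(I)-\nu_{M'}(I)|}{(1+\nu_M(I)+\nu_{M'}(I))^\gamma}=\infty .$$
*Here $I$ runs over the half-lines $(x,\infty)$ and $(-\infty,-x)$, $x>0$.*

*Proof.* (i) We have $B(\pi)=0$ iff $Q_M$, or equivalently $M$, is a.s. a function of $\Xi_M$. Now use $B(\pi)\le R(K)$ and Lemma 3.

(ii) The two Poisson processes, restricted to $|x|>s$, have Hellinger affinity $\exp(-\frac12\int_{|x|>s}(\sqrt{d\nu_M}-\sqrt{d\nu_{M'}})^2)$. As $s\downarrow0$, this decreases to the affinity of the whole processes, which is thus positive. So $\Xi_M$ and $\Xi_{M'}$ do not have mutually singular d.l.'s. The condition in (i) fails for a prior on these two points.

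(iii) Say that $M$ *matches* the observation if it has the same mass at zero and $\sup_I|\Pi(I)-\nu_M(I)|/(1+\nu_M(I))^\gamma<\infty$ for all $\gamma>1/2$. The true $M$ matches a.s., by the law of the iterated logarithm for a standard Poisson process and a change of time. By assumption, no observation matches two members of $\mathcal M(K)$. Every posterior d.l. is therefore a.s. a point mass, and (i) applies. $\square$

We finish with two applications. In both, the d.l.'s of the sums can oscillate for ever.

**Example 1 (Almost periodic tails).** Let $1<\alpha<2$, let $\ell$ be slowly varying, and suppose that
$$P(\pm X_1>x)=x^{-\alpha}\ell(x)\big(g_\pm(\log x)+o(1)\big),\qquad x\to\infty .$$
Assume that $\inf(g_++g_-)>0$, and that $g_\pm$ are either Bohr almost periodic, or bounded and periodic with a common period. This includes the stable domains with $1<\alpha<2$ and St. Petersburg type games with these indices.

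By Karamata's theorem, $V_{N_F}(s)\asymp s^{2-\alpha}\ell(s)$, the set $K(F)$ is tight, and no member of $\mathcal M(K(F))$ has mass at zero. The Lévy tails of the members are $x^{-\alpha}\tilde g_\pm(\log x)$, where $(\tilde g_+,\tilde g_-)$ is a multiple of a limit of translates of $(g_+,g_-)$.

For two distinct members, one of the differences $\tilde g_\pm-\tilde g'_\pm$ is a nonzero almost periodic or periodic function. So the corresponding tails differ by a fixed multiple of $x^{-\alpha}$ along a sequence $x\to0$. Theorem 5(iii) gives $R(K(F))=0$.

Thus the estimator of Theorem 3 has asymptotic risk at most $\varepsilon$ at all these d.l.'s, without knowledge of $\alpha$, $\ell$, or the frequencies. By Theorem 4, no estimator is consistent on the whole of any of their domains. $\square$

**Example 2 (Chaotic tails).** Fix $1<c<q<c^2$ and $\lambda>2$. Let $(a_k)_{k\ge1}$ be a sequence of zeros and ones that contains every finite word. Put
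$$y_k=\sum_{i\ge1}a_{k+i}\lambda^{-i},\qquad F\{\pm c^k\}=Aq^{-k}(2\pm y_k),\quad k\ge1,$$
where $A$ is the normalizing constant. We show that
$$R(K(F))=0\qquad\text{iff}\qquad\lambda^2\le q. \tag{10}$$

The tails of $F$ are of order $x^{-\alpha}$ with $\alpha=\log q/\log c\in(1,2)$. Hence $K(F)$ is tight, and its members have no mass at zero. Taking limits of shifted digit sequences shows that $\mathcal M(K(F))$ consists of the measures with
$$\nu_M=t\sum_{k\in\mathbb Z}q^{-k}\big((2+y_k)\delta_{bc^k}+(2-y_k)\delta_{-bc^k}\big).$$
Here $t>0$, $b\in[1,c)$, and $(y_k)$ comes from an arbitrary two-sided sequence of digits.

Let $\lambda^2>q$. Compare the zero sequence with the sequence that has a single one at index $0$. The integral in Theorem 5(ii) is at most $C\sum_{k\ge1}q^k\lambda^{-2k}<\infty$. So $R(K(F))>0$.

Let $\lambda^2\le q$. The positions of the Poisson points determine $b$. Put
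$$e_k^\pm=q^{-k/2}\big(\Pi\{\pm bc^{-k}\}-tq^k(2\pm y_{-k})\big).$$
For the true parameters these r.v.'s are independent and centred, with bounded variances. So a.s. $e_k^\pm=o(k)$ and $n^{-1}\sum_{k=1}^ne_k^+\to0$.

Suppose that a second set of parameters, marked by primes, also has these two properties. The first property gives $t=t'$ and $y_{-k}-y'_{-k}\to0$. Since $a_{k+1}=\lambda y_k-y_{k+1}$, the digits agree at all sufficiently negative indices. Hence $y_{-k}-y'_{-k}=h\lambda^{-k}$ for some $h$ and all large $k$, and
$$e_k'^{+}-e_k^+=th(\sqrt q/\lambda)^k .$$
The second property forces $h=0$. As $\lambda>2$, the number $y_{-k}$ determines all later digits, so the two sets of parameters coincide. Theorem 5(i) gives $R(K(F))=0$, which proves (10). $\square$

*Note.* In Example 2 the digits run through the full two-shift for every $\lambda$, so the threshold does not come from their complexity. When the sample size is multiplied by $q$, a small difference between two digit expansions is multiplied by $\lambda$. By (10), every positive accuracy can be reached in this family exactly when such differences grow no faster than the square root of the sample size. $\square$
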